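\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{On the Positivity of Soft Alignment Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Smoothed alignment scores such as soft-DTW are debiased and used as losses, yet the resulting ``divergence'' can be negative. We determine exactly when this happens. For every alphabet, symmetric cost $c$ and temperature $\gamma>0$, we prove that three statements are equivalent: the soft-DTW divergence is nonnegative, the global alignment kernel is positive definite, and $1/(1+e^{c/\gamma})$ is positive definite on single letters. The same equivalence holds, with a different kernel on letters, for soft edit distance and for global and local alignment with affine gaps. For these dynamic programs, the Cauchy--Schwarz inequality on pairs of sequences therefore forces every Gram matrix to be positive semidefinite. We then apply the criterion to common costs. Euclidean distance and a smooth version of it give a soft-DTW divergence in every dimension and at every temperature, the $\ell_1$ distance does so exactly in dimensions one and two, and no nonconstant polynomial in $x-y$ does so at any temperature. No test on sequences of bounded length can replace the criterion.
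\end{abstract}

\section{Introduction}\label{sec:intro}

A loss between sequences should be smallest when the prediction equals the target. Smoothed alignment scores lack this property. They are obtained by replacing the minimum in a dynamic program with a soft minimum \citep{cuturi2017,mensch2018}, and the entropy this adds can favor a distorted sequence over the target itself. \citet{blondel2021} proposed to correct soft dynamic time warping (soft-DTW) by subtracting the two self-comparisons, as is done for Sinkhorn divergences \citep{feydy2019}. If $K(X,Y)$ is the total weight of all alignments of $X$ and $Y$ at temperature $\gamma$, the corrected loss is
\begin{equation}\label{eq:D}
  D(X,Y)=-\gamma\log\frac{K(X,Y)}{\sqrt{K(X,X)\,K(Y,Y)}}.
\end{equation}

The standard argument for $D\ge0$ has two steps: (1) if a certain kernel on letters is positive definite, then so is $K$ \citep{haussler1999,saigo2004,cuturi2007}; and (2) a positive definite $K$ satisfies the Cauchy--Schwarz inequality. For time warping, \citet{cuturi2007} identified the kernel on letters as $k/(1+k)$, where $k=e^{-c/\gamma}$. \citet{blondel2021} applied the argument to the absolute value on $\R$ and to a log-augmented quadratic cost, and conjectured nonnegativity for the squared Euclidean cost. A recent preprint \citep{perfect2026} shows that the divergence can be negative, and extends the obstruction to smooth costs that are held fixed as the temperature varies. There are thus sufficient conditions on one side and families of counterexamples on the other. To our knowledge, no necessary and sufficient condition was known.

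Both steps of the standard argument look wasteful. The second uses only the $2\times2$ minors of $K$, and for a cost that is nonnegative and zero on the diagonal, the unsmoothed loss is nonnegative with no further hypothesis. This raises two questions: (1) Can $D$ be nonnegative when $K$ is not positive definite? (2) Can nonnegativity at all lengths be read off from the cost on single letters?

We answer no to the first and yes to the second. Neither step loses anything, for any symmetric cost on any set, and this holds for four standard alignment programs (Section~\ref{sec:criterion}). The proof surrounds a short sequence with long runs of one letter. To first order the divergence then becomes a quadratic form, and a single pair of sequences can encode any integer combination of short ones (Section~\ref{sec:linearization}).

The criterion turns questions about all pairs of sequences into questions about one function. In Section~\ref{sec:costs} we use it to classify common costs, and we obtain a smooth cost that is valid at all temperatures and in all dimensions. Finally, Section~\ref{sec:length} shows that a violation can be invisible up to any prescribed length, and that for costs tending to infinity its size grows linearly with length.

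\section{The criterion: four programs, one condition}\label{sec:criterion}

Appendix~\ref{app:nutshell} lists the facts about positive definite (p.d.) kernels that we use; p.d.\ means that all Gram matrices are positive semidefinite. Let $\Omega$ be any nonempty set, $c:\Omega\times\Omega\to\R$ a symmetric cost, $\gamma>0$, and $k=e^{-c/\gamma}$. A \emph{word} is a nonempty finite sequence of letters from $\Omega$. Fix gap weights $\delta,\varepsilon>0$. For words $X=x_1\cdots x_m$ and $Y=y_1\cdots y_n$, each of the following programs defines $K(X,Y)$ as a sum of weights, and hence $D$ by~\eqref{eq:D}.

\begin{itemize}
\item \emph{Warping} \citep{cuturi2007,cuturi2017}. Sum over paths from $(1,1)$ to $(m,n)$ with steps $(1,0)$, $(0,1)$, $(1,1)$. Each visited cell $(i,j)$ contributes a factor $k(x_i,y_j)$. Here $K$ is the global alignment kernel and $D$ is the soft-DTW divergence.
\item \emph{Editing} \citep{ristad1998}. Sum over paths from $(0,0)$ to $(m,n)$ with the same steps. A diagonal step into $(i,j)$ contributes $k(x_i,y_j)$, and any other step contributes $\varepsilon$.
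\item \emph{Global matching} \citep{needleman1970,gotoh1982}. Sum over order-preserving partial matchings of the positions of $X$ with those of $Y$, including the empty one. A matched pair $(i,j)$ contributes $k(x_i,y_j)$. A maximal run of $h$ unmatched positions in either word contributes $\delta\varepsilon^{h-1}$.
\item \emph{Local matching} \citep{smith1981,saigo2004}. As in global matching, except that a run containing the first or last position of its word contributes $1$. Here $K$ is the local alignment kernel for the substitution score $-c$. We assume that at least one letter has a nonnegative score against itself, i.e.\ $c(x,x)\le0$.
\end{itemize}

Each program has a \emph{letter kernel} $\kappa$ on $\Omega$:
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & warping & editing & global matching & local matching\\
\midrule
$\kappa$ & $k/(1+k)$ & $k+\varepsilon^2$ & $k$ & $k$\\
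\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:criterion}
For each of the four programs, the following are equivalent:
\begin{itemize}
\item[(i)] $D(X,Y)\ge0$ for all words $X,Y$ of equal length;
\item[(ii)] $D(X,Y)\ge0$ for all words $X,Y$;
\item[(iii)] $K$ is positive definite on words;
\item[(iv)] $\kappa$ is positive definite on $\Omega$.
\end{itemize}
\end{theorem}

The chain (iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i) is the standard argument. Our contribution is (i)$\Rightarrow$(iv); Appendix~\ref{app:criterion} contains the proof. On a finite alphabet, it reduces a statement about infinitely many pairs of words to the spectrum of one $|\Omega|\times|\Omega|$ matrix.

Call $D$ a \emph{divergence} if it is nonnegative and vanishes only when $X=Y$.

\begin{corollary}\label{cor:divergence}
For warping, $D$ is a divergence iff $\kappa=1/(1+e^{c/\gamma})$ is p.d.\ and $\kappa(x,y)^2<\kappa(x,x)\kappa(y,y)$ for all $x\ne y$. For all four programs, if $D\ge0$ then $\sqrt{1-e^{-D/\gamma}}$ is the distance between images of the words in a Hilbert space, and in particular obeys the triangle inequality.
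\end{corollary}

\section{A linearization of the divergence by padding}\label{sec:linearization}

We now explain how an inequality on pairs controls Gram matrices of every size. Let $F\subseteq\Omega$ be finite and let $o\in F$ be a \emph{background letter}. We call $(F,o)$ \emph{admissible} if $\kappa\le\kappa(o,o)$ on $F\times F$ in the case of warping, and if $\kappa(o,o)\ge1$ in the case of local matching. The other two programs need no condition. Put
\begin{equation}\label{eq:gauge}
  \rho=\sqrt{\kappa(o,o)},\qquad f(x)=\frac{\kappa(x,o)}{\rho},\qquad
  \kappa(x,y)=f(x)f(y)\bigl(1+g(x,y)\bigr),
\end{equation}
where the last equation defines $g$. Then $g(x,o)=g(o,y)=0$. The rank-one factor $f(x)f(y)$ only changes the pace at which an alignment reads each word, and $g$ acts only where two letters other than $o$ meet.

In the middle of a background of length $n$, the offset between the two words is spread over about $\sqrt n$ values. A meeting therefore has probability of order $n^{-1/2}$, whereas the change of pace has an effect of order $n^{-1}$. The next theorem makes this precise.

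\begin{theorem}\label{thm:linearization}
Let $(F,o)$ be admissible. There are a constant $\tau>0$ and a symmetric kernel $B$ on words over $F$, satisfying $B(o,\cdot)=0$ and $B(wo,\cdot)=B(w,\cdot)$, with the following properties.
\begin{itemize}
\item[(i)] \emph{Padding.} For all words $w,w'$,
\[
  \lim_{n\to\infty}\sqrt n\;D(o^nwo^n,\,o^nw'o^n)=\frac{\gamma\tau}{2}\bigl(B(w,w)+B(w',w')-2B(w,w')\bigr).
\]
\item[(ii)] \emph{Dilution.} For all words $u_1,\dots,u_p$ and $v_1,\dots,v_q$,
\[
  \lim_{L\to\infty}B\bigl(u_1o^Lu_2\cdots o^Lu_p,\;v_1o^Lv_2\cdots o^Lv_q\bigr)=\sum_{i,j}B(u_i,v_j).
\]
\item[(iii)] \emph{Recovery.} If $B$ is positive definite, then $\kappa$ is positive definite on $F$.
\end{itemize}
\end{theorem}

These three statements give the criterion. If $\kappa$ is not p.d.\ on $F$, then by~(iii) the quadratic form of $B$ is negative on some integer combination of words. We write its positive terms into one word and its negative terms into another, far apart. By~(ii) and~(i), the padded pair has negative divergence. The scheme resembles a low-density expansion in statistical mechanics; Appendix~\ref{app:criterion} gives a self-contained proof.

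\section{Cost geometry}\label{sec:costs}

For the two matching programs, Theorem~\ref{thm:criterion} and Schoenberg's theorem show that $D\ge0$ at every temperature iff $c$ is conditionally negative definite, whatever the gap weights. Warping is more restrictive, because the logistic function takes the place of the exponential.

\begin{proposition}\label{prop:costs}
For warping on $\Omega=\R^d$, nonnegativity of $D$ on all pairs of words holds as follows. Wherever it holds in this table, $D$ is a divergence.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
 & cost $c(x,y)$ & $D\ge0$\\
\midrule
(a) & $\sqrt{\eta^2+\|x-y\|_2^2}$, \ $\eta\ge0$ & for every $d$ and every $\gamma$\\
(b) & $\|x-y\|_1$ & iff $d\le2$, for every $\gamma$\\
(c) & $h(x-y)$, \ $h$ even, entire and nonconstant & for no $d$ and no $\gamma$\\
(d) & $\log\bigl(2e^{\|x-y\|_2^2/2}-1\bigr)$ & for all $d$ at once iff $\gamma=1$\\
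\bottomrule
\end{tabular}
\end{center}
\end{proposition}

Appendix~\ref{app:costs} proves the four rows. Rows~(a) and~(b) extend the one-dimensional result of \citet{blondel2021} in its two natural directions, with opposite outcomes. For $\eta>0$ the cost in~(a) is smooth and does not depend on $\gamma$. It equals $\eta$ on the diagonal, and this constant has a simple meaning. A path with $j$ non-diagonal steps visits $(m+n+j)/2$ cells, so adding $\eta$ to a cost has the same effect on $D$ as charging $\eta/2$ for each non-diagonal step.

Row~(c) contains the squared Euclidean cost, whose failure we do not claim as new \citep{perfect2026}. It shows that no step penalty repairs that cost at any temperature, and it covers every even nonconstant polynomial and the cosine cost $1-\cos(x-y)$. Row~(d) is the log-augmented cost, which \citet[Proposition~3]{blondel2021} state to be valid for all $\gamma$. That statement is already revisited in \citep{perfect2026}; the table identifies the one temperature at which it holds in every dimension.

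\section{Violations beyond any fixed length}\label{sec:length}

The words produced by Theorem~\ref{thm:linearization} are long. We show that this cannot be avoided, and that the violations need not stay small. Both statements concern warping and are proved in Appendix~\ref{app:length}.

\paragraph{Short words do not decide.}
Even an exhaustive search up to a fixed length cannot certify a cost.

\begin{proposition}\label{prop:short}
For every $N$ and $\gamma$ there is a cost on three letters, zero on the diagonal and positive off it, such that $D(X,Y)>0$ for all distinct words of length at most $N$, while $D(X,Y)<0$ for some longer pair.
\end{proposition}

\paragraph{Long words amplify.}
For costs that tend to infinity, $D$ is either nonnegative or unbounded below.

\begin{proposition}\label{prop:long}
Let $c(x,y)=h(x-y)$ on $\R^d$, with $h$ even and $h(z)\to\infty$ as $\|z\|\to\infty$. If $\kappa$ is not p.d., there is $\Delta>0$ such that, for infinitely many $n$, two words of length $n$ satisfy $D(X,Y)\le-\Delta n$.
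\end{proposition}

\section{Conclusion}\label{sec:conclusion}

By Theorem~\ref{thm:criterion}, designing a nonnegative debiased alignment loss and designing a positive definite alignment kernel are the same problem, and both are decided on single letters. The classical sufficient conditions for these four programs are therefore exact. For soft-DTW on multivariate data, the criterion admits Euclidean distance and its smoothing, and excludes the $\ell_1$ distance from dimension three on (Section~\ref{sec:costs}). Our proof lets the offset between the words grow without bound, so it does not cover alignments confined to a band. It also gives no explicit bound on the length of the shortest violating pair.

\clearpage
\appendix

\section{Positive definite kernels in a nutshell}\label{app:nutshell}

We use the following classical facts; see \citet{berg1984} for background.

\paragraph{Closure and features.}
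Sums, products and pointwise limits of p.d.\ kernels are p.d. A kernel is p.d.\ iff it equals $\langle\phi(x),\phi(y)\rangle$ for a map $\phi$ into a Hilbert space.

\paragraph{Schoenberg's theorems.}
The kernel $e^{-c/\gamma}$ is p.d.\ for all $\gamma>0$ iff $c$ is \emph{conditionally negative definite}, meaning that $\sum_{i,j}\xi_i\xi_jc(x_i,x_j)\le0$ whenever $\sum_i\xi_i=0$. For continuous $\varphi$, the kernel $\varphi(\|x-y\|_2^2)$ is p.d.\ on every $\R^d$ iff $\varphi$ is the Laplace transform of a finite nonnegative measure on $[0,\infty)$ \citep{schoenberg1938}.

\paragraph{Bochner's theorem.}
For continuous even $\varphi$ on $\R^d$, the kernel $\varphi(x-y)$ is p.d.\ iff $\varphi$ is the Fourier transform of a finite nonnegative measure. If $\varphi$ is also bounded and integrable, this holds iff its Fourier transform is nonnegative.

\paragraph{The Pringsheim--Landau theorem.}
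A power series with nonnegative coefficients and finite positive radius of convergence $R$ is singular at $R$. Likewise, the Laplace transform of a nonnegative measure is singular at its abscissa of convergence, if that is finite \citep[Ch.~II, \S5]{widder1941}.

\section{Programs, expansions, and transfer matrices}\label{app:transfer}

\begin{definition}\label{def:expansion}
For a word $X=x_1\cdots x_m$ and $a\in\Z_{\ge0}^m$, the \emph{expansion} $X_a=x_1^{a_1}\cdots x_m^{a_m}$ is a possibly empty sequence of length $|a|=\sum_ia_i$. For sequences $s,s'$, let $\langle s,s'\rangle=\prod_t\kappa(s_t,s'_t)$ if their lengths agree, and $0$ otherwise.
\end{definition}

The next lemma puts the known decompositions of these kernels \citep{haussler1999,saigo2004,cuturi2007} in a common form.

\begin{lemma}\label{lem:expansion}
For each program,
\begin{equation}\label{eq:expansion}
  K(X,Y)=\sum_{a,a'}W(a)\,W(a')\,\langle X_a,Y_{a'}\rangle,\qquad W(a)=\alpha A_{a_1}\cdots A_{a_m}\beta,
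\end{equation}
where the row vector $\alpha$, the matrix series $A(z)=\sum_{t\ge0}A_tz^t$ and the column vector $\beta$ are
\begin{align*}
\text{warping:}\quad&\alpha=1, && A(z)=\frac{z}{1-z}, && \beta=1;\\
\text{global matching:}\quad&\alpha=(1,0), && A(z)=\begin{pmatrix}z&\delta\\ z&\varepsilon\end{pmatrix}, && \beta=(1,1)^{\top};\\
\text{local matching:}\quad&\alpha=(1,0,0,0), && A(z)=\begin{pmatrix}1&z&0&0\\0&z&\delta&1\\0&z&\varepsilon&0\\0&0&0&1\end{pmatrix}, && \beta=(1,1,0,1)^{\top}.
\end{align*}
Editing uses the data of global matching with $\delta=\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Warping.} Two positive vectors with $|a|=|a'|$ describe a sequence of cells from $(1,1)$ to $(m,n)$ in which each coordinate stays or rises by one at every step. Such a sequence is a warping path together with a positive multiplicity for each of its cells. Summing over the multiplicities gives a factor $\sum_{t\ge1}\kappa^t=k$ per cell.

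\emph{Matching.} An order-preserving matching is determined by the indicator vectors $a,a'$ of its matched positions, subject to $|a|=|a'|$. The states are (matched, gap) for global matching and (prefix, matched, gap, suffix) for local matching. Each $0/1$ vector $a$ has exactly one state sequence of nonzero weight, and that weight is the product of its gap factors.

\emph{Editing.} Let $K_{ij}$ be the global matching sum on prefixes of lengths $i,j$, with $\delta=\varepsilon$ and with $\kappa=k+\varepsilon^2$ as the weight of a matched pair. Either $x_i$ is matched to $y_j$, or at least one of them is unmatched. Inclusion--exclusion gives
\[
  K_{ij}=\varepsilon K_{i-1,j}+\varepsilon K_{i,j-1}+\bigl(\kappa(x_i,y_j)-\varepsilon^2\bigr)K_{i-1,j-1},\qquad K_{i0}=K_{0i}=\varepsilon^i .
\]
This is the recurrence of the editing program.
\end{proof}

We control long background runs with the spectral method of \citet{nagaev1957}. Throughout, $\|\cdot\|$ is the sum of the absolute values of the entries of a matrix or vector.

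\begin{lemma}\label{lem:spectral}
Let $(F,o)$ be admissible, let $\lambda$ be the spectral radius of $A(\rho)$, and put $T(\theta)=A(\rho e^{\ii\theta})/\lambda$. There are constants $C_0,c_0,\sigma>0$ and $\theta_0\in(0,\pi)$ such that:
\begin{itemize}
\item[(1)] Uniformly for $|\theta|\le\theta_0$, we have $T(\theta)^n=\mu(\theta)^nQ(\theta)+O(e^{-c_0n})$. The scalar $\mu$ and the matrix $Q$ are smooth, $|\mu|$ is even, $|\mu(\theta)|^2=1-\sigma^2\theta^2+O(\theta^4)$, and $|\mu(\theta)|\le e^{-c_0\theta^2}$.
\item[(2)] $\|T(\theta)^n\|\le C_0e^{-c_0n\theta^2}$ for all $|\theta|\le\pi$ and all $n$.
\item[(3)] $Q(0)=r\ell$ for a nonnegative column $r$ and row $\ell$ with $T(0)r=r$, $\ell T(0)=\ell$ and $\ell r=1$. The numbers $\alpha r$, $\ell\beta$ and $\ell A_1^mr$ ($m\ge1$) are positive.
\end{itemize}
\end{lemma}

\begin{proof}
For warping $\rho<1$, and $T$ is a scalar with $|T(\theta)|^{-2}=1+2\rho(1-\cos\theta)/(1-\rho)^2$. All claims follow with $\mu=T$ and $Q=r=\ell=1$.

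In the other programs, $A(\rho)$ has the positive block $\left(\begin{smallmatrix}\rho&\delta\\ \rho&\varepsilon\end{smallmatrix}\right)$. Its Perron root is simple, strictly dominant, and larger than $\rho$ and $\varepsilon$. For local matching the two remaining eigenvalues of $A(z)$ equal $1\le\rho$. Hence $\lambda$ is this Perron root, and it is a simple, strictly dominant eigenvalue of $A(\rho)$.

\emph{Nonzero angles.} An eigenvalue $\zeta$ of the block at $z$ solves $(\zeta-z)(\zeta-\varepsilon)=\delta z$. For $|\zeta|>\varepsilon$ this reads
\begin{equation}\label{eq:renewal}
  z\,\omega(\zeta)=1,\qquad \omega(\zeta)=\zeta^{-1}+\delta\sum_{j\ge2}\varepsilon^{j-2}\zeta^{-j}.
\end{equation}
If $|z|=\rho$ and $|\zeta|\ge\lambda$, then $|z\omega(\zeta)|\le\rho\,\omega(\lambda)=1$. Equality requires $|\zeta|=\lambda$ and equal arguments for $\zeta^{-1}$ and $\zeta^{-2}$. So $\zeta=\lambda$, and then~\eqref{eq:renewal} gives $z=\rho$. Thus $T(\theta)$ has spectral radius below $1$ for $0<|\theta|\le\pi$.

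\emph{Small angles.} Perturbation of a simple dominant eigenvalue \citep[Ch.~II]{kato1966} gives the decomposition in~(1), with $\mu(0)=1$ and $\mu(-\theta)=\overline{\mu(\theta)}$. The function $\Lambda(v)=\log(\rho\,\omega(\lambda e^{-v}))$ is the cumulant generating function of a nonconstant positive random variable, so $\Lambda'(0)>0$ and $\Lambda''(0)>0$. Equation~\eqref{eq:renewal} becomes $\Lambda(-\log\mu(\theta))=-\ii\theta$. Solving to second order gives $\sigma^2=\Lambda''(0)/\Lambda'(0)^3>0$, and~(1) follows after shrinking $\theta_0$ and $c_0$. On the compact set $\theta_0\le|\theta|\le\pi$ the powers of $T(\theta)$ decay at a uniform exponential rate. Together with~(1), and after shrinking $c_0$ again, this gives~(2).

\emph{Positivity.} The nonnegative matrix $T(0)$ has nonnegative eigenvectors $r,\ell$ for its simple eigenvalue $1$, and $Q(0)=r\ell$ once $\ell r=1$. For the $2\times2$ matrix they are positive. For local matching, $\lambda>1$ forces $r_4=\ell_1=0$. The two middle entries of each vector then form a Perron vector of the block, and $r_1=\rho r_2/(\lambda-1)>0$. In every case $\alpha r>0$, and both vectors are positive at the matched state. The entries of $\beta$ and of the diagonal of $A_1$ at that state are $1$, which gives~(3).
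\end{proof}

\section{\texorpdfstring{Proof of the criterion (Theorem~\ref{thm:criterion})}{Proof of the criterion}}\label{app:criterion}

Fix an admissible $(F,o)$, with $\rho,f,g$ as in~\eqref{eq:gauge}. Until the end of the proof of Theorem~\ref{thm:linearization} we divide every $A_t$ by $\lambda$, so that $T(\theta)=A(\rho e^{\ii\theta})$. This multiplies $K(X,Y)$ by $\lambda^{-|X|-|Y|}$ and leaves $D$ unchanged.

\begin{definition}\label{def:B}
For sequences $s,s'$ over $F$ and an offset $j\in\Z$, put
\[
  G_j(s,s')=\prod_t\bigl(1+g(s_t,s'_{t+j})\bigr)-1,\qquad b(s,s')=\sum_{j\in\Z}G_j(s,s'),
\]
where the product runs over those $t$ for which both letters exist. For a word $w=w_1\cdots w_m$ and $a\in\Z_{\ge0}^m$, put
\[
  M_w(a)=\Bigl(\prod_if(w_i)^{a_i}\Bigr)A_{a_1}\cdots A_{a_m},\qquad
  \nu_w(a)=\ell M_w(a)r,\qquad \psi_w=\sum_a\nu_w(a).
\]
Finally, let
\[
  B(w,w')=\frac1{\psi_w\psi_{w'}}\sum_{a,a'}\nu_w(a)\,\nu_{w'}(a')\,b(w_a,w'_{a'}).
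\]
\end{definition}

\begin{lemma}\label{lem:summable}
For all words $w,w'$ over $F$, we have $0<\psi_w<\infty$ and
\begin{equation}\label{eq:summable}
  \sum_{a,a'}\|M_w(a)\|\,\|M_{w'}(a')\|\sum_j|G_j(w_a,w'_{a'})|<\infty .
\end{equation}
The kernel $B$ is symmetric, $B(o,\cdot)=0$, and $B(wo,\cdot)=B(w,\cdot)$. For warping, if $\#s$ counts the letters of $s$ other than $o$, then
\begin{equation}\label{eq:Gbound}
  \sum_j|G_j(s,s')|\le\#s\cdot\#s'\cdot\prod_t\frac{\rho}{f(s_t)}\prod_t\frac{\rho}{f(s'_t)},
\end{equation}
and the right side is unchanged when letters $o$ are inserted into $s$ or $s'$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:spectral}(3) gives $\psi_w\ge\nu_w(1,\dots,1)>0$. Except for warping, all the sums are finite. For warping, admissibility gives $f\le f(o)=\rho<1$ and $0<1+g(x,y)\le\rho^2/(f(x)f(y))$. Each $|G_j|$ is therefore at most the double product in~\eqref{eq:Gbound}. Moreover $G_j=0$ unless the offset $j$ pairs two letters other than $o$, which happens for at most $\#s\cdot\#s'$ offsets. This proves~\eqref{eq:Gbound}. It follows that $\nu_w(a)=O(\rho^{|a|})$ and that the terms of~\eqref{eq:summable} are $O(|a||a'|\rho^{|a|+|a'|})$, so both sums converge.

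Symmetry follows from $G_j(s,s')=G_{-j}(s',s)$. Since $g(o,\cdot)=0$, we have $b(o^t,\cdot)=0$ and $b(so^t,\cdot)=b(s,\cdot)$. With $\sum_t\rho^tA_tr=r$, these give the last two identities for $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linearization}]
\emph{(i) Padding.} Let $L_n(p)$ and $R_n(p)$ be the coefficients of $e^{\ii p\theta}$ in $\alpha T(\theta)^n$ and $T(\theta)^n\beta$. An expansion of $o^nwo^n$ has the form $o^pw_ao^q$. Substituting~\eqref{eq:gauge} into~\eqref{eq:expansion} and using $g(o,\cdot)=g(\cdot,o)=0$ gives
\begin{multline*}
  K(o^nwo^n,o^nw'o^n)\\
  =\sum\bigl[L_n(p)M_w(a)R_n(q)\bigr]\bigl[L_n(p')M_{w'}(a')R_n(q')\bigr]\bigl(1+G_{p-p'}(w_a,w'_{a'})\bigr),
\end{multline*}
summed over all $a,a',p,q,p',q'$ with $p+|a|+q=p'+|a'|+q'$. Write this as $S_n^0+S_n^1$, according to the two terms in the last factor.

\emph{The term $S_n^0$.} Put $\widehat M_w(\theta)=A(f(w_1)e^{\ii\theta})\cdots A(f(w_m)e^{\ii\theta})$. By Parseval's identity,
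\[
  S_n^0=\frac1{2\pi}\int_{-\pi}^{\pi}\bigl(\alpha T^n\widehat M_wT^n\beta\bigr)\,\overline{\bigl(\alpha T^n\widehat M_{w'}T^n\beta\bigr)}\,d\theta .
\]
By Lemma~\ref{lem:spectral}, up to an exponentially small error this equals
\[
  \frac1{2\pi}\int_{-\theta_0}^{\theta_0}|\mu|^{4n}\,H_w\overline{H_{w'}}\,d\theta,\qquad H_w=\alpha Q\widehat M_wQ\beta .
\]
The function $H_w$ is smooth, and $H_w(0)=(\alpha r)(\ell\beta)\psi_w$. Expand $H_w\overline{H_{w'}}$ at $0$. The linear term integrates to zero because $|\mu|$ is even, and the remainder $O(\theta^2)$ contributes $O(n^{-3/2})$. Hence
\begin{equation}\label{eq:S0}
  S_n^0=Z_n\psi_w\psi_{w'}+O(n^{-3/2}),\qquad
  Z_n=\frac{(\alpha r)^2(\ell\beta)^2}{2\pi}\int_{-\theta_0}^{\theta_0}|\mu|^{4n}d\theta\sim\frac{(\alpha r)^2(\ell\beta)^2}{2\sigma\sqrt{2\pi n}},
\end{equation}
where $Z_n$ does not depend on $w,w'$.

\emph{The term $S_n^1$.} Put $U_n(j)=\sum_{p-p'=j}L_n(p)\otimes L_n(p')$ and $V_n(j)=\sum_{q-q'=j}R_n(q)\otimes R_n(q')$. Then
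\[
  S_n^1=\sum_{a,a',j}G_j(w_a,w'_{a'})\;U_n(j)\,\bigl(M_w(a)\otimes M_{w'}(a')\bigr)\,V_n(|a'|-|a|-j),
\]
and
\[
  U_n(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\alpha T(\theta)^n\otimes\overline{\alpha T(\theta)^n}\;e^{-\ii j\theta}\,d\theta .
\]
Substitute $\theta=v/\sqrt n$. By Lemma~\ref{lem:spectral}(2), $\sqrt n\,U_n(j)$ is bounded uniformly in $n$ and $j$. By Lemma~\ref{lem:spectral}(1), for fixed $j$ and $v$ the integrand tends to $e^{-\sigma^2v^2}(\alpha r)^2\,\ell\otimes\ell$. The same reasoning applies to $V_n$, so dominated convergence gives
\[
  \sqrt n\,U_n(j)\to\frac{(\alpha r)^2}{2\sigma\sqrt\pi}\,\ell\otimes\ell,\qquad
  \sqrt n\,V_n(j)\to\frac{(\ell\beta)^2}{2\sigma\sqrt\pi}\,r\otimes r .
\]
The uniform bounds and~\eqref{eq:summable} allow us to pass to the limit in the sum:
\begin{equation}\label{eq:S1}
  n\,S_n^1\to\frac{(\alpha r)^2(\ell\beta)^2}{4\pi\sigma^2}\,\psi_w\psi_{w'}B(w,w').
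\end{equation}
With $\tau=1/(\sigma\sqrt{2\pi})$, equations~\eqref{eq:S0} and~\eqref{eq:S1} give
\[
  K(o^nwo^n,o^nw'o^n)=Z_n\psi_w\psi_{w'}\Bigl(1+\frac{\tau B(w,w')+\epsilon_n}{\sqrt n}\Bigr),\qquad\epsilon_n\to0 .
\]
Apply this to $(w,w')$, $(w,w)$ and $(w',w')$. The factors $Z_n$, $\psi_w$ and $\psi_{w'}$ cancel in~\eqref{eq:D}, which leaves the claimed limit.

\medskip
\emph{(ii) Dilution.} Call the two diluted words $u^{(L)}$ and $v^{(L)}$. Let $N_L(t)$ be the coefficient of $e^{\ii t\theta}$ in $T(\theta)^L$. These matrices are nonnegative, and Lemma~\ref{lem:spectral} gives
\begin{equation}\label{eq:spread}
  \sum_tN_L(t)=T(0)^L\to r\ell,\qquad \sum_t\|N_L(t)\|\le C_0,\qquad \max_t\|N_L(t)\|=O(L^{-1/2}).
\end{equation}
An expansion of $u^{(L)}$ has the form $s=s^1o^{t_1}s^2\cdots o^{t_{p-1}}s^p$, with \emph{blocks} $s^i=(u_i)_{a^i}$ and \emph{spacings} $t_i$. The total $\nu$-weight of the expansions with given $a^1,\dots,a^p$ and $t_1,\dots,t_{p-1}$ is
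\[
  \ell\,M_{u_1}(a^1)\,N_L(t_1)\,M_{u_2}(a^2)\cdots N_L(t_{p-1})\,M_{u_p}(a^p)\,r .
\]
Summed over the spacings, this tends to $\prod_i\nu_{u_i}(a^i)$. Summing over the $a^i$ first shows likewise that $\psi_{u^{(L)}}\to\prod_i\psi_{u_i}$. We use primes for the corresponding data of $v^{(L)}$.

Fix all the vectors $a^i$ and $a'^j$, and let $h$ be the total length of all blocks in $s$ and $s'$. Call the spacings \emph{generic} if, at every offset, at most one pair of blocks $(s^i,s'^j)$ overlaps. Since $g$ vanishes on $o$, generic spacings satisfy
\[
  b(s,s')=\sum_{i,j}b(s^i,s'^j).
\]
Suppose instead that two distinct pairs $(i,j)$ and $(\tilde\imath,\tilde\jmath)$ overlap at one offset. Then the displacement from the start of $s^i$ to that of $s^{\tilde\imath}$ differs by at most $2h$ from the displacement from $s'^j$ to $s'^{\tilde\jmath}$. Some spacing occurs in this difference with coefficient $\pm1$, so it has at most $4h+1$ possible values once the other spacings are fixed. By~\eqref{eq:spread} and a union bound over the pairs, non-generic spacings have total weight $O(L^{-1/2})$. Also $|b(s,s')|$ is bounded independently of the spacings, since at most $h^2$ offsets contribute and each involves at most $h$ factors other than $1$. The contribution of the fixed vectors to $\psi_{u^{(L)}}\psi_{v^{(L)}}B(u^{(L)},v^{(L)})$ therefore tends to
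\[
  \prod_i\nu_{u_i}(a^i)\prod_j\nu_{v_j}(a'^j)\;\sum_{i,j}b(s^i,s'^j).
\]
It remains to sum over the $a^i$ and $a'^j$. Except for warping, this sum is finite. For warping, \eqref{eq:Gbound} and~\eqref{eq:spread} bound each contribution by a constant times $h^2\rho^h$, uniformly in $L$, and this bound is summable. Dominated convergence, followed by division by $\psi_{u^{(L)}}\psi_{v^{(L)}}$, gives the limit $\sum_{i,j}B(u_i,v_j)$.

\medskip
\emph{(iii) Recovery.} By~\eqref{eq:gauge} it suffices to show that $g$ is p.d.\ on $F$. Note that $b(x,y)=g(x,y)$ for single letters, and that $b$ vanishes if one of its arguments is empty.

\emph{Editing and matching.} A letter expands to at most one copy of itself, so
\[
  B(x,y)=\frac{\nu_x(1)}{\psi_x}\,\frac{\nu_y(1)}{\psi_y}\,g(x,y).
\]
The two factors are positive by Lemma~\ref{lem:spectral}(3). Hence $g$ is p.d.

\emph{Warping.} A letter now expands to any number of copies, and we cancel the repetitions with a linear combination of runs. For a real power series $P(z)=\sum_tP_tz^t$ converging on $|z|<1$, put
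\[
  B_P(x,y)=\sum_{t,t'\ge1}P_tP_{t'}\,f(x)^tf(y)^{t'}\,b(x^t,y^{t'}).
\]
By~\eqref{eq:Gbound}, the coefficient of $P_tP_{t'}$ is at most $tt'\rho^{t+t'}$ in absolute value, so the series converges absolutely. If $P=\sum_{m\ge0}p_mA(z)^m$ is a real polynomial in $A(z)$, then Definition~\ref{def:B} gives
\[
  B_P(x,y)=\sum_{m,m'\ge1}p_m\psi_{x^m}\;p_{m'}\psi_{y^{m'}}\;B(x^m,y^{m'}),
\]
and this kernel on $F$ is p.d.\ because $B$ is. Choose $R\in(\rho,1)$ and set
\[
  J(z)=1-\frac{1-R^2}{1-z}=\frac{R^2-z}{1-z},\qquad
  P^{(N)}(z)=1-(1-R^2)\sum_{j=0}^{N-1}J(z)^j=z+(1-z)J(z)^N .
\]
Since $1/(1-z)=1+\lambda A(z)$, each $P^{(N)}$ is a real polynomial in $A(z)$. On the circle $|z|=R$ we have $|R^2-z|=R\,|1-\bar z|$, so $|J|=R$ and $|P^{(N)}(z)-z|\le2R^N$. By Cauchy's estimate, the $t$-th coefficient of $P^{(N)}(z)-z$ is at most $2R^{N-t}$ in absolute value. As $\rho<R$, it follows that
\[
  B_{P^{(N)}}(x,y)\to f(x)f(y)\,g(x,y)\qquad(N\to\infty).
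\]
The limit is p.d.\ and $f>0$, so $g$ is p.d.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\emph{(iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i).} Write $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ in a Hilbert space $\mathcal H$, and put
\begin{equation}\label{eq:features}
  \Phi(X)=\sum_aW(a)\;\phi(x_1)^{\otimes a_1}\otimes\cdots\otimes\phi(x_m)^{\otimes a_m}\in\bigoplus_{t\ge0}\mathcal H^{\otimes t}.
\end{equation}
Each homogeneous component is a finite sum. By Lemma~\ref{lem:expansion}, their squared norms add up to $K(X,X)<\infty$, and $K(X,Y)=\langle\Phi(X),\Phi(Y)\rangle$. This gives~(iii). Cauchy--Schwarz gives~(ii), which contains~(i).

\emph{(i)$\Rightarrow$(iv).} Let $F\subseteq\Omega$ be finite and nonempty. For local matching, add to $F$ a letter with $c(x,x)\le0$. Choose $o\in F$ with $\kappa(o,o)$ maximal. For local matching, $\kappa(o,o)\ge1$. For warping, (i) applied to one-letter words gives $k(x,y)^2\le k(x,x)k(y,y)\le k(o,o)^2$ on $F$, and so $\kappa\le\kappa(o,o)$. Thus $(F,o)$ is admissible.

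Take words $w_1,\dots,w_N$ over $F$ and integers $\xi_1,\dots,\xi_N$. Form a list $u_1,\dots,u_p$ consisting of the word $o$ and $\xi_i$ copies of $w_i$ for each $\xi_i>0$. Form $v_1,\dots,v_q$ from the word $o$ and $-\xi_i$ copies of $w_i$ for each $\xi_i<0$. Let $u^{(L)}$ and $v^{(L)}$ be the diluted words, and append letters $o$ to the shorter one until the lengths agree. This does not change $B$. Hypothesis~(i) and Theorem~\ref{thm:linearization}(i) give
\[
  B(u^{(L)},u^{(L)})+B(v^{(L)},v^{(L)})-2B(u^{(L)},v^{(L)})\ge0 .
\]
Let $L\to\infty$. Theorem~\ref{thm:linearization}(ii) and $B(o,\cdot)=0$ give $\sum_{i,j}\xi_i\xi_jB(w_i,w_j)\ge0$. Scaling and continuity extend this to real $\xi$, so $B$ is p.d. By Theorem~\ref{thm:linearization}(iii), $\kappa$ is p.d.\ on $F$, and $F$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:divergence}]
By Theorem~\ref{thm:criterion} we may assume that $\kappa$ is p.d. With $\Phi$ as in~\eqref{eq:features}, the unit vectors in the directions of $\Phi(X)$ and $\Phi(Y)$ are at squared distance $2(1-e^{-D(X,Y)/\gamma})$. This proves the second statement, and shows that $D(X,Y)=0$ iff $\Phi(X)$ and $\Phi(Y)$ are parallel.

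For warping, the lowest nonzero component of $\Phi(X)$ is $\phi(x_1)\otimes\cdots\otimes\phi(x_m)$. So $D(X,Y)=0$ forces equal lengths and $\phi(x_i)$ parallel to $\phi(y_i)$ for all $i$. Under the strict inequalities this means $X=Y$. Conversely, if equality holds for some $x\ne y$, then $\phi(x)$ and $\phi(y)$ are parallel, so $\Phi(xy)=\Phi(yx)$ and $D(xy,yx)=0$.
\end{proof}

\section{Geometry of the four costs}\label{app:costs}

\begin{proof}[Proof of Proposition~\ref{prop:costs}]
Write $\varphi(t)=1/(1+e^t)$, so that $\kappa=\varphi(c/\gamma)$. By Theorem~\ref{thm:criterion} we must decide whether $\kappa$ is p.d. In rows (a), (b) and~(d) we have $0<\kappa(x,y)<\kappa(x,x)=\kappa(y,y)$ for $x\ne y$, so Corollary~\ref{cor:divergence} gives the statement about divergences.

\emph{(a)} The product formula for $\cosh$ gives
\[
  \varphi(\sqrt t)=\frac{e^{-\sqrt t/2}}{2\cosh(\sqrt t/2)}
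  =\frac12\,e^{-\sqrt t/2}\prod_{j\ge0}\Bigl(1+\frac{t}{\pi^2(2j+1)^2}\Bigr)^{-1}.
\]
Each factor is the Laplace transform of a finite nonnegative measure, and so is p.d.\ when evaluated at $t=(\eta^2+\|x-y\|_2^2)/\gamma^2$. Hence the product is p.d.

\emph{(b)} By rescaling we may take $\gamma=1$. Let $d=2$. For $t>0$ the partial sums of $\varphi(t)=\sum_{j\ge1}(-1)^{j-1}e^{-jt}$ lie between $0$ and $e^{-t}$, so we may take the Fourier transform of $\varphi(\|x\|_1)$ term by term. At a frequency $(u,v)$ with $u^2\ne v^2$ it equals
\[
  \sum_{j\ge1}\frac{(-1)^{j-1}\,4j^2}{(j^2+u^2)(j^2+v^2)}=4\,\frac{E(u)-E(v)}{u^2-v^2},\qquad
  E(u)=\sum_{j\ge1}\frac{(-1)^{j-1}u^2}{j^2+u^2}=\frac12-\frac{\pi u}{2\sinh\pi u}.
\]
Since $E$ increases with $|u|$, the transform is nonnegative there, and by continuity everywhere. Bochner's theorem settles $d=2$, and $d=1$ follows by restriction.

For $d\ge3$, give each vertex of the cube $\{0,t\}^3$ the coefficient $\pm1$ according to the parity of its number of nonzero coordinates. Since $\varphi'''(0)=1/8$, the quadratic form of $\kappa$ equals
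\[
  8\bigl(\varphi(0)-3\varphi(t)+3\varphi(2t)-\varphi(3t)\bigr)=-t^3+O(t^4),
\]
which is negative for small $t>0$.

\emph{(c)} Restricting to a line through the origin on which $h$ is nonconstant, we may take $d=1$. Suppose that $\chi=\varphi(h/\gamma)$ defines a p.d.\ kernel. By Bochner's theorem $\chi$ is the Fourier transform of a symmetric nonnegative measure. As $\chi$ is analytic at $0$, this measure has finite moments $m_{2j}\ge0$, and $\chi(\ii y)=\sum_jm_{2j}y^{2j}/(2j)!$ near $y=0$. The function $h$ is even with real Taylor coefficients, so $h(\ii y)$ is real for real $y$. Hence $\chi(\ii y)$ is analytic at every real $y$ and takes values in $(0,1)$ there. By the Pringsheim--Landau theorem the series converges for all $y$. Being bounded on $\R$, it is constant. Then $h$ is constant, a contradiction.

\emph{(d)} Put $p=1/\gamma$, $t=\|x-y\|_2^2/2$ and $q=e^{-t}/2$. Then
\[
  \kappa=H(q),\qquad H(q)=\frac{q^p}{q^p+(1-q)^p}.
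\]
For $p=1$ this is half a Gaussian kernel, which is p.d.\ \citep{cuturi2007}. Conversely, suppose that $\kappa$ is p.d.\ for every $d$. By Schoenberg's theorem, $H(e^{-t}/2)$ is the Laplace transform of a nonnegative measure for $t\ge0$. It is analytic at every $t>-\log2$, so by the Pringsheim--Landau theorem the representation extends to that range. Thus $H(q)=\int_{[0,\infty)}q^s\,d\mathfrak m(s)$ on $(0,1)$ for some nonnegative measure $\mathfrak m$. Since $H(q)/q^p\to1$ as $q\to0$, this measure has no mass below $p$ and has mass $1$ at $p$. Since $H(q)\to1$ as $q\to1$, its total mass is $1$. So $H(q)=q^p$, and $H(1/2)=1/2$ gives $p=1$.
\end{proof}

\section{Short words and long words}\label{app:length}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
On $\Omega=\{0,1,2\}$ let $\kappa(i,j)=\frac12\cos(\pi(i-j)/6)$. It comes from the cost $c=\gamma\log(1/\kappa-1)$, which is zero on the diagonal and positive off it. The matrix $\kappa$ is the Gram matrix of three pairwise nonparallel vectors in the plane, so $D$ is a divergence by Corollary~\ref{cor:divergence}. Now lower $\kappa(0,2)=\kappa(2,0)$ slightly. By continuity, $D$ stays positive on the finitely many pairs of distinct words of length at most $N$. The original matrix has the null vector $(1,-\sqrt3,1)$, on which the new quadratic form is negative. By Theorem~\ref{thm:criterion}, the new $D$ takes a negative value.
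\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Theorem~\ref{thm:criterion} gives words $X,Y$ of a common length $m$ with $D(X,Y)<0$. For a letter $z$ and an integer $N\ge1$, compare $(Xz)^N$ with $(Yz)^N$. As $\|z\|\to\infty$, every path that pairs $z$ with a letter of $X$ or $Y$ has weight tending to $0$. Any other path can leave the block of cells belonging to the $i$-th copies of $X$ and $Y$ only through the cell that pairs the $i$-th copies of $z$. It enters that cell diagonally and, if $i<N$, leaves it diagonally. Hence
\[
  K\bigl((Xz)^N,(Yz)^N\bigr)\to\bigl(K(X,Y)\,e^{-h(0)/\gamma}\bigr)^N,
\]
and likewise for the two self-comparisons. So $D((Xz)^N,(Yz)^N)\to N\,D(X,Y)$. The claim follows for the lengths $n=N(m+1)$, with $\Delta=|D(X,Y)|/(2m+2)$.
\end{proof}

\end{document}
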